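# The exact sample cost of learning dynamic treatment regimes for survival data using an instrumental variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a binary instrument is drawn at each of $K$ visits and that its effect $\delta$ on treatment uptake is not modified by unmeasured confounders. The survival probability under every dynamic treatment regime is then identified. We determine how many patients are needed to use this identification. For any design and sample size, we characterize the minimax risk up to constants by an optimal stopping problem, whose solution gives a new pruned weighting estimator. We then find sharp thresholds. Learning the optimal regime takes $\{2(2-\delta)/\delta^2\}^{K+o(K)}$ patients under the best design fixed in advance. A design that adapts to observed uptake lowers the base to $(1-\sqrt{1-\delta})^{-2}$ if $\delta\le 3/4$ and to $2/(2\delta-1)$ otherwise, and no design does better. Evaluating one regime has its own threshold. For $\delta>0.942$, every unbiased estimator misses it by an exponential factor. Finally, when visits are frequent and non-adherence per visit is rare, we obtain the exact limiting risk. Any fixed accuracy is then attainable with polynomially many patients, whereas unbiased estimation requires exponentially many in $\sqrt K$.

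## 1 Introduction

Chronic diseases are managed over many visits, and a dynamic treatment regime prescribes the action at each visit from the history so far (Murphy, 2003). Patients often depart from the recommended treatment for unrecorded reasons that also affect survival. For a single decision, an instrumental variable (IV) resolves this confounding if no unmeasured variable modifies its additive effect on treatment (Wang and Tchetgen Tchetgen, 2018; Cui and Tchetgen Tchetgen, 2021; Qiu et al., 2021). Xia, Zhan and Zhang (2022) developed this approach for survival data and named sequential decisions as the next problem.

Identification for sequential decisions is available. Tchetgen Tchetgen, Michael and Cui (2018), Michael et al. (2024) and Cui et al. (2023) impose the same assumption at every visit and multiply one signed weight per visit. The variance of this product can grow geometrically with the number of visits. Other work restricts the dynamics to be Markov (Xu et al., 2023) or settles for partial identification (Chen and Zhang, 2023; Han, 2024). Exponential lower bounds have recently been proved for policy evaluation in partially observed processes without instruments (Jajoo, 2026; Luo et al., 2026). To our knowledge, it has remained open whether the growth of the IV weights is a defect of the estimators, of the design, or of the problem.

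A screening programme illustrates the question. At each round it sends a randomized recommendation, and unrecorded health status affects both attendance and survival. An investigator needs to know how many rounds a study of a given size can support, and how the recommendations should be randomized.

This article makes three contributions. First, we characterize the minimax risk up to constants for each treatment process, design, horizon and sample size. Second, we derive the exact exponential thresholds for evaluating one regime and for learning the best regime, under fixed and adaptive designs. Below these thresholds, no estimator of a survival probability improves on the guess $1/2$ in the worst case. Third, we compute the exact limiting risk when visits become frequent.

Several tools come from elsewhere. Discarding large weights is minimax for unconfounded bandits (Wang, Agarwal and Dudík, 2017; Ma et al., 2022). Accepting bias to avoid the exponential variance of an inverse is central to population recovery (Polyanskiy, Suresh and Wu, 2017). Relating flows, cuts and energy on a tree is classical (Lyons, 1990). Adaptive instrument design for one decision was studied by Chandak et al. (2024). Our main observation is that the sequential IV assumption is a conservation law on a tree, whose cuts give estimators and whose flows give least favourable distributions.

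Section 2 introduces the model, estimators and designs. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 discusses their limits. The appendices contain the proofs.

## 2 Methodology

Visits $k=1,\dots,K$ precede a time $t$ of interest. At visit $k$, covariates $L_k$ (including survival status) are recorded, an instrument $Z_k\in\{0,1\}$ is drawn, and the patient takes treatment $A_k\in\{0,1\}$. Write $H_k=(\bar L_k,\bar Z_{k-1},\bar A_{k-1})$. Let $T$ be the survival time and $U$ an arbitrary unmeasured variable. Stars denote counterfactuals.

**A1 (Exclusion restriction).** $L_k=L_k^*(\bar A_{k-1})$ and $T=T^*(\bar A_K)$. The counterfactuals are functions of $U$ and do not depend on instruments or on future treatments.

**A2 (IV independence).** $P(Z_k=z\mid H_k,U)=f_k(z\mid H_k)$.

**A3 (Independent adherence type).** For some $\delta_k(H_k)\in(0,1)$,
$$P(A_k=1\mid H_k,U,Z_k=1)-P(A_k=1\mid H_k,U,Z_k=0)=\delta_k(H_k).$$

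This is the sequential form of the model of Xia et al. (2022). Put $\gamma_k=1-\delta_k$. Assumption A3 holds exactly when the patient can be represented as copying the instrument with probability $\delta_k$, and otherwise making a choice that may depend on $(H_k,U)$.

A *law* specifies the distribution of $U$ and the treatment probabilities. A *design* specifies the $f_k$. We treat the design and the $\delta_k$ as known. After a death, instruments continue to be drawn and the analyst generates fictitious treatments with $P(A_k=1\mid Z_k)=\delta_kZ_k$.

A regime $g$ chooses an action $g_k(\bar L_k,\bar A_{k-1})$ at each visit. Its value is $S^*(g)=P\{T^*(g)>t\}$.

### 2.1 The signed-weight estimator

Fix $g$. Let $X$ be the counterfactual covariate path under $g$, and let $Y=I\{T^*(g)>t\}$. Both are observed for a patient who follows $g$ at every visit. Let $\iota(X)$ indicate survival to the last visit under $g$.

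Encode the instruments by a word $\zeta$, with $\zeta_k=1$ if $Z_k$ equals the action prescribed by $g$ and $\zeta_k=0$ otherwise. For a binary word $h$, let $|h|$ be its length and $j(h)$ its number of zeros. The letter $z$ denotes a word of full length.

While a patient follows $g$, the history is determined by $X$ and the current word $h$. We may therefore write $\delta(h)$ and $\gamma(h)$ for the quantities at the next visit, suppressing $X$. Let $\Delta(h)$ and $d(h)$ be the products of the $\delta_k$ and of the design probabilities along $h$.

Let $m(h\mid U)$ be the probability of following $g$ for $|h|$ visits when the instruments are set according to $h$. By A3, this array lies in the convex cone $\mathcal C$ of nonnegative arrays $\nu$ satisfying
$$\nu(h1)-\nu(h0)=\delta(h)\nu(h),\qquad \nu(h0)\le\gamma(h)\nu(h).\tag{1}$$
So do $\mu(h)=E\{m(h\mid U)\mid X\}$ and $\mu_Y(h)=E\{Ym(h\mid U)\mid X\}$. The first equation in (1) says that
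$$\phi_Y(h)=(-1)^{j(h)}\mu_Y(h)/\Delta(h)$$
is a flow, that is, $\phi_Y(h)=\phi_Y(h0)+\phi_Y(h1)$. Its value at the root is $E(Y\mid X)$.

The existing estimators use the weight
$$W=\prod_{k=1}^K\frac{(2Z_k-1)(2A_k-1)I\{A_k=g_k\}}{\delta_k(H_k)f_k(Z_k\mid H_k)}.$$
By A2, $E[WYI\{\zeta=z\}\mid X]=\phi_Y(z)$ whenever $d(z)>0$. Summing over $z$ shows that $WY$ is unbiased for $S^*(g)$ under a positive design.

### 2.2 A pruned estimator

A *pruning* is a set $\mathcal P$ of words, none a prefix of another. It may depend on $X$. A full word is *kept* if none of its prefixes, including itself, lies in $\mathcal P$. Define
$$\widehat S_{\mathcal P}=\frac1n\sum_{i=1}^nW_iY_iI\{\zeta_i\text{ is kept}\},\qquad c(h)=\frac{\iota\,\mu(h)}{\Delta(h)},\qquad v(z)=\frac{\iota\,\mu(z)}{\Delta(z)^2d(z)}.$$
The omitted words carry total flow $\sum_{h\in\mathcal P}\phi_Y(h)$, and $|\phi_Y|\le c$. Hence
$$|\mathrm{bias}|\le E\sum_{h\in\mathcal P}c(h),\qquad \mathrm{variance}\le\frac1nE\sum_{z\text{ kept}}v(z).\tag{2}$$

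For $\lambda>0$, the two terms are balanced by the optimal stopping recursion
$$F_\lambda(z)=\min\{c(z),\lambda v(z)\},\qquad F_\lambda(h)=\min\{c(h),\,F_\lambda(h0)+F_\lambda(h1)\}.\tag{3}$$
Let $\mathcal P_\lambda$ consist of the first word along each path at which $F_\lambda=c$. Define $\lambda_n$ and $r_n$ by
$$r_n=E\,F_{\lambda_n}(\emptyset)=\frac1{n\lambda_n}.\tag{4}$$

### 2.3 Choice of the design

Suppose that $\delta_k\equiv\delta$, and write $\gamma=1-\delta$. Then (1) gives $\mu(h)\le\gamma^{j(h)}$. Besides fair coins, we use two designs.

The *sparse design* of order $J\le K$ serves one regime. It draws $j$ uniformly from $\{0,\dots,J\}$ and then draws $\zeta$ uniformly among the words with $j$ zeros. If exactly the words with at most $J$ zeros are kept, the variance in (2) is at most $V_{K,J}/n$, where
$$V_{K,J}=(J+1)\,\delta^{-2K}\sum_{j\le J}\binom Kj^2\gamma^j.$$

The *balanced design* serves all regimes at once. With observed propensities $p_e=P(A_k=1\mid H_k,Z_k=e)$ for $e=0,1$, it chooses $f=P(Z_k=1\mid H_k)$ to minimize $\max\{G_0(f),G_1(f)\}$, where
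$$G_1(f)=\frac{p_1}f+\frac{p_0}{1-f},\qquad G_0(f)=\frac{1-p_1}f+\frac{1-p_0}{1-f}.$$

**Remark 1.** Suppose that follow-up is censored with a known hazard depending only on the recorded history, and that the probability of remaining uncensored is at least $s_0>0$. Inverse weighting then preserves expectations and multiplies second moments by at most $1/s_0$. Lower bounds persist because censored records can be simulated from complete ones. Only constants in the upper bounds change, so we omit censoring.

## 3 Minimax properties

We first fix a treatment process. Given a law $Q$, let $\mathcal M(Q)$ contain all laws that share with $Q$ the functions $\delta_k$, the distribution of $X$ and the array $\mu$.

**C1.** For some $\kappa\in(0,1]$, almost surely $\mu(h0)\le(1-\kappa)\gamma(h)\mu(h)$ for all $|h|<K$.

By (1), this says that an encouraged patient deviates with probability at least $\kappa\gamma(h)$.

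**Theorem 1.** *Fix a regime, a positive design, and a law $Q$ satisfying C1 with $E\iota>0$. For all $n$ and $K$, equation (4) has a unique solution, and*
$$\frac{\kappa\,r_n}{13}\le\inf_{\widehat S}\sup_{P\in\mathcal M(Q)}E|\widehat S-S^*(g)|\le2r_n.$$
*The pruning $\mathcal P_{\lambda_n}$ attains the upper bound.*

The constants do not depend on the horizon, the instrument strength, the covariates or the design.

From now on $\delta_k\equiv\delta$, and suprema run over all laws satisfying A1–A3. Let $\mathcal D$ be a finite class of regimes that contains the $2^K$ static ones, with $\log|\mathcal D|=e^{o(K)}$. The evaluation risk and the regret are
$$\mathcal E_n=\inf\sup E|\widehat S-S^*(g)|,\qquad \mathcal R_n=\inf\sup E\Big\{\max_{g\in\mathcal D}S^*(g)-S^*(\widehat g)\Big\}.$$
The infima run over procedures and over one of three classes of designs.

- *Fair:* the instruments are independent fair coins.
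- *Fixed:* the design is chosen before the study. It may respond to the patient's own history.
- *Adaptive:* the design for each patient may also depend on the records of earlier patients and on the true observed propensities $P(A_k=1\mid H_k,Z_k)$.

Let $\mathrm{Ent}(x)=-x\log x-(1-x)\log(1-x)$, and put
$$\beta(x)=\mathrm{Ent}(x)+x\log\gamma-\log\delta,\qquad \alpha=\max\{x\in[0,1]:\beta(x)\ge0\}.$$
Let $\delta_c=1-s^2\approx0.9417$, where $s\in(0,1)$ solves $s\log s=(1+s)\log(1-s)$. Define
$$\Gamma_0=\frac{2(2-\delta)}{\delta^2},\qquad
\Gamma_1=\begin{cases}(1-\sqrt\gamma)^{-2},&\delta\le\delta_c,\\ \gamma^{-\alpha},&\delta>\delta_c,\end{cases}\qquad
\Gamma_2=\begin{cases}(1-\sqrt\gamma)^{-2},&\delta\le3/4,\\ 2/(2\delta-1),&\delta>3/4.\end{cases}$$

**Theorem 2.** *Fix $\delta\in(0,1)$, let $K\to\infty$, and take $\Gamma$ from the following table.*

| | Fair | Fixed | Adaptive |
|---|---|---|---|
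| Evaluation, $\mathcal E_n$ | $\Gamma_0$ | $\Gamma_1$ | $\Gamma_1$ |
| Learning, $\mathcal R_n$ | $\Gamma_0$ | $\Gamma_0$ | $\Gamma_2$ |

*If $\liminf n^{1/K}>\Gamma$, the corresponding risk tends to zero. If $\limsup n^{1/K}<\Gamma$, then $\mathcal E_n\to1/2$ in the first row and $\liminf\mathcal R_n\ge1/4$ in the second.*

*If $\delta\le3/4$ and survival status is the only covariate, $\Gamma_2$ is attained by a two-phase design that does not know the propensities.*

Since $\Gamma_2<\Gamma_0$, adaptation saves an exponential factor. For $\delta\le3/4$, learning the best of $2^K$ treatment sequences has the same threshold as evaluating one.

The evaluation cost is caused by confounding rather than by poor overlap. In the least favourable laws, a patient who is always encouraged follows the regime with probability $e^{-o(K)}$. Subexponentially many patients would suffice if confounding could be ruled out.

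The next result shows when the signed weights are optimal and when they are not.

**Proposition 1.** *For all $n$ and $K$:*

*(a) Under fair coins, $\mathcal E_n$ lies between $c_\delta$ and $1$ times $\min\{1,(\Gamma_0^K/n)^{1/2}\}$, where $c_\delta>0$ depends only on $\delta$.*

*(b) Under any adaptive design, every estimator that is unbiased throughout the model has worst-case variance at least $(1-\sqrt\gamma)^{-2K}/(4n)$.*

For $\delta>\delta_c$ we have $\Gamma_1<(1-\sqrt\gamma)^{-2}$, so the Cramér–Rao bound in (b) overstates the cost exponentially.

The gap is more striking when visits are frequent. Let $\delta=1-\tau/K$, so that $\tau>0$ is the expected number of visits at which the patient chooses freely. Define
$$R_0(s)=e^s,\qquad R_J'(s)=R_J(s)-\frac1{R_{J-1}(s)},\qquad R_J(0)=1\quad(J\ge1).$$

**Theorem 3.** *Fix $\tau>0$ and an integer $J\ge0$. If $\delta=1-\tau/K$, $n/K^J\to\infty$ and $n/K^{J+1}\to0$, then, over either fixed or adaptive designs,*
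$$\mathcal E_n\longrightarrow\frac12\cdot\frac{R_J(\tau)-1}{R_J(\tau)+1}.$$
*Moreover, $0<R_J(\tau)-1\le e^\tau\tau^{J+1}/(J+1)!$. For general $n=n_K$, $\mathcal E_n\to0$ if and only if $\log n/\log K\to\infty$.*

The risk is therefore a staircase in $\log n/\log K$. Its first two levels are $\frac12\tanh(\tau/2)$ and $\frac12\tanh^2(\tau/2)$. By Proposition 1(b), an unbiased estimator needs at least of order $e^{2\sqrt{\tau K}}$ patients for a bounded variance in the same setting.

## 4 Numerical illustration

The following values are computed from the formulas above. Each is the factor by which one more visit multiplies the required sample size, to exponential order.

| $\delta$ | $\Gamma_0$ | $\Gamma_2$ | $\Gamma_1$ | Unbiased bound |
|---|---|---|---|---|
| 0.50 | 12.00 | 11.66 | 11.66 | 11.66 |
| 0.70 | 5.31 | 4.89 | 4.89 | 4.89 |
| 0.90 | 2.72 | 2.50 | 2.14 | 2.14 |
| 0.99 | 2.06 | 2.04 | 1.18 | 1.23 |

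With ten visits and $\delta=0.7$, we have $\Gamma_0^K\approx1.8\times10^7$, against $2^K=1024$ under perfect adherence. With $\tau=1$, the limits in Theorem 3 are $0.231$, $0.107$ and $0.041$ for $J=0,1,2$.

## 5 Discussion

Under a fixed instrument strength, the sequential IV model supports only logarithmically many visits in the sample size, whatever the estimator or design. Long horizons become feasible when adherence is high, provided that the design is sparse and some bias is accepted.

Three limits should be noted. The upper bounds take $\delta_k$ as known, and the pruning in Theorem 1 also uses $\mu$. For $\delta>3/4$, or with general covariates, our attainment of $\Gamma_2$ uses the observed propensities, and we have not determined the threshold when these must be learned. Finally, the least favourable laws let a patient's choices depend on past instruments, as A3 permits. If such dependence is excluded, our upper bounds remain valid but may not be sharp.

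## Appendix A: Least favourable laws

We use Pinsker's inequality and Le Cam's bound (Tsybakov, 2009): if the target differs by $s$ between two laws, the maximal absolute risk is at least $s(1-\mathrm{TV})/2$. Write $P^n$ for the distribution of the whole study and $d_i$ for the design of patient $i$.

**Lemma 1.** *Fix the distribution of $X$. Let $\mu$ and $\psi$ be arrays, measurable in $X$, with $\mu(\emptyset)=1$, $\mu\pm\psi\in\mathcal C$, and $\psi=0$ when $\iota=0$. There is a law $P_\psi$ satisfying A1–A3, with array $\mu$ and value*
$$S^*(g)=\tfrac12E\iota+\tfrac12E\psi(\emptyset).$$
*Its observed propensities do not depend on $\psi$. Under any adaptive design,*
$$\mathrm{TV}(P_\psi^n,P_{-\psi}^n)\le n\sup_{X,z}|\psi(z)|.\tag{5}$$
*If $|\psi(z)|\le\mu(z)/2$ for all $z$, then also*
$$\mathrm{KL}(P_0^n\,\|\,P_\psi^n)\le\sum_{i=1}^nE_0\sum_zd_i(z)\frac{\psi(z)^2}{\mu(z)}.\tag{6}$$

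*Proof.* Put $\mu^\pm=(\mu\pm\psi)/2$. Let $U$ contain $X$ and a sign $V$, with $P(V=\pm\mid X)=\mu^\pm(\emptyset)$. Set $Y=\iota I\{V=+\}$.

A patient who has followed $g$ along $h$ and next receives the letter $e$ takes the prescribed action with probability $\mu^V(he)/\mu^V(h)$. If the denominator vanishes, use $e\delta(h)$. By (1), these are probabilities and they satisfy A3. After a first deviation, use any specification satisfying A1–A3 that involves neither $V$ nor $\psi$. Death times within an interval between visits are set to constants. Then $\mu_Y=\iota\mu^+$, which gives the value.

The joint distribution of $X$, the instruments and the treatments depends only on $\mu$ and the design. The only observation affected by $\psi$ is the final status of a complete follower with $\iota=1$. Given $(X,z)$, that status is Bernoulli with mean $(1+\rho)/2$, where $\rho=\psi(z)/\mu(z)$. The word $z$ occurs with complete following with probability $d_i(z)\mu(z)$.

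Coupling the patients one at a time gives (5). The chain rule and the inequality $-\frac12\log(1-\rho^2)\le\rho^2$ for $|\rho|\le1/2$ give (6). ∎

For $\mu\in\mathcal C$, the requirement $\mu\pm\psi\in\mathcal C$ is equivalent to the linear equation in (1) for $\psi$, together with $|\psi|\le\mu$ and
$$|\gamma(h)\psi(h)-\psi(h0)|\le\gamma(h)\mu(h)-\mu(h0).\tag{7}$$
Condition (7) holds at $h$ whenever, for some $\epsilon$,
$$|\psi(h)|\le\epsilon\mu(h),\qquad|\psi(h0)|\le\epsilon\mu(h0),\qquad\mu(h0)\le(1-2\epsilon)\gamma(h)\mu(h).\tag{8}$$

## Appendix B: Proof of Theorem 1

The function $F_\lambda(\emptyset)$ is continuous and nondecreasing in $\lambda$, and it is at most one. When $\iota=1$ it is positive, because $c\ge1$ along the all-ones path. Thus $\lambda EF_\lambda(\emptyset)$ increases continuously and strictly from $0$ to $\infty$, and (4) has a unique solution. Write $\lambda=\lambda_n$.

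*Upper bound.* Unwinding (3) gives
$$F_\lambda(\emptyset)=\sum_{h\in\mathcal P_\lambda}c(h)+\lambda\sum_{z\text{ kept}}v(z).$$
By (2), the bias is at most $r_n$ and the variance is at most $r_n/(n\lambda)=r_n^2$.

*Lower bound.* With the convention $0/0=0$, define a flow by
$$\phi(\emptyset)=F_\lambda(\emptyset),\qquad\phi(he)=\phi(h)\frac{F_\lambda(he)}{F_\lambda(h0)+F_\lambda(h1)}.$$
Induction gives $0\le\phi\le F_\lambda$. In particular, $\phi\le c$ everywhere and $\phi(z)\le\lambda v(z)$.

Set $\psi(h)=(\kappa/2)(-1)^{j(h)}\Delta(h)\phi(h)$. It satisfies the linear equation in (1), and $|\psi|\le\kappa\mu/2$. By C1 and (8), Lemma 1 applies, and both $P_0$ and $P_\psi$ lie in $\mathcal M(Q)$. Their values differ by $\kappa r_n/4$. By (6),
$$\mathrm{KL}\le\frac{n\kappa^2}4E\sum_z\frac{\phi(z)^2}{v(z)}\le\frac{n\kappa^2\lambda}4E\sum_z\phi(z)=\frac{\kappa^2}4\le\frac14.$$
The risk is therefore at least $(\kappa r_n/8)(1-8^{-1/2})\ge\kappa r_n/13$. ∎

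## Appendix C: Proof of Theorem 2

### C.1 A formula for $\Gamma_1$

The function $\beta$ is strictly concave and $\beta(0)>0$. Hence it is positive on $[0,\alpha)$, and it is negative and decreasing beyond $\alpha$. We claim that
$$\log\Gamma_1=\max_{0\le x\le\alpha}\{2\,\mathrm{Ent}(x)+x\log\gamma-2\log\delta\}.\tag{9}$$
With $s=\sqrt\gamma$, the unconstrained maximizer is $x^*=s/(1+s)$, and the maximum is $-2\log(1-s)$. Also
$$\frac{1+s}s\,\beta(x^*)=\log s-\frac{1+s}s\log(1-s).$$
The right side increases from $-\infty$ to $\infty$ on $(0,1)$. Thus $x^*\le\alpha$ exactly when $\delta\le\delta_c$. Otherwise the maximum is at $\alpha$, where $\beta(\alpha)=0$, and it equals $-\alpha\log\gamma$. This proves (9).

### C.2 Upper bounds

Suppose that $E(WY)^2\le V$ for every $g\in\mathcal D$ under a positive design. Estimate each value by the median of $B=\lceil8\log(K|\mathcal D|)\rceil$ group means. By Chebyshev's and Hoeffding's inequalities, all errors are at most $2(V/\lfloor n/B\rfloor)^{1/2}$ with probability at least $1-1/K$. Choosing the largest estimate gives regret at most $4(V/\lfloor n/B\rfloor)^{1/2}+1/K$. Since $B=e^{o(K)}$, it suffices to bound second moments.

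*Fair coins.* We have $EW^2\le(2/\delta^2)^K\sum_z\gamma^{j(z)}=\Gamma_0^K$.

*Sparse design.* Take $J=\min\{K,\lceil(\alpha+\epsilon)K\rceil\}$. By (2), the bias is at most
$$\sum_{j>J}\binom Kj\gamma^j\delta^{-K}.$$
This sum is empty or at most $Ke^{K\beta(\alpha+\epsilon)}$, so it tends to zero. By (9), $\limsup V_{K,J}^{1/K}$ tends to $\Gamma_1$ as $\epsilon\downarrow0$.

*Balanced design.* Write $p_0=\gamma\theta$ and $p_1=\delta+\gamma\theta$, where $\theta\in[0,1]$. For $\pi\in[0,1]$,
$$\pi G_1+(1-\pi)G_0=\frac{\pi\delta+u}f+\frac{(1-\pi)\delta+u}{1-f},\qquad u=\gamma\{\pi\theta+(1-\pi)(1-\theta)\}.$$
This is convex in $f$ and linear in $\pi$. By the minimax theorem, it suffices to bound its minimum over $f$ for each $\pi$. By symmetry, assume $\pi\ge1/2$. Then $u\le\gamma\pi$, and the expression is at most
$$\pi\Big(\frac1f+\frac\gamma{1-f}\Big)+(1-\pi)\frac\delta{1-f}.$$

If $\delta\le3/4$, take $f=1/(1+\sqrt\gamma)$. The first bracket equals $(1+\sqrt\gamma)^2=\delta^2\Gamma_2$. The term $\delta/(1-f)$ is this quantity times $(1-\sqrt\gamma)/\sqrt\gamma\le1$. If $\delta>3/4$, take $f=1/(2\delta)$. Both terms then equal $2\delta^2/(2\delta-1)=\delta^2\Gamma_2$.

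Hence the balanced design has $\max(G_0,G_1)\le\delta^2\Gamma_2$. Given $H_k$, the squared $k$th factor of $W$ has mean $G_{g_k}/\delta^2$. Successive conditioning gives $EW^2\le\Gamma_2^K$ for every regime.

*Unknown propensities.* Let $\delta\le3/4$, so that $\Gamma_2\ge4$, and let $n\ge\Gamma_2^K$. In this paragraph $z$ denotes an unencoded instrument sequence and $a$ a treatment sequence. Let $\mu_a(z)$ be the probability, when the instruments are set to $z$, of surviving to the last visit and taking $a$. Let $d_a(z)$ be the product of design probabilities along that history. The second moment for regime $a$ is at most $\delta^{-2K}\sum_z\mu_a(z)/d_a(z)$.

Assign $m=\lfloor n2^{-K-1}\rfloor$ pilot patients to each $z$, and let $\widehat\mu_a(z)$ be the empirical frequencies. Put $u=CK/m$ for a large absolute constant $C$. Bernstein's inequality and a union bound over $4^K$ pairs show that, with probability tending to one,
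$$\mu_a(z)\le2\widehat\mu_a(z)+u,\qquad\widehat\mu_a(z)\le2\mu_a(z)+u\qquad\text{for all }a,z.$$
For the remaining patients, choose a design minimizing $\max_a\sum_z\{2\widehat\mu_a(z)+u\}/d_a(z)$.

One candidate is the equal mixture of the balanced and fair designs. Comparison with it bounds every second moment by
$$8\Gamma_2^K+6u(4/\delta^2)^K=O\big[\Gamma_2^K+K\{8/(\delta^2\Gamma_2)\}^K\big].$$
Since $\delta\Gamma_2=(1+\sqrt\gamma)/(1-\sqrt\gamma)\ge3>\sqrt8$, this is $O(\Gamma_2^K)$.

### C.3 Lower bounds

We use laws with constant covariates in which everyone survives to the last visit. Every regime then acts as a static sequence. Exchanging the labels of both $Z_k$ and $A_k$ preserves A3, so in the evaluation problem we may assume that $g$ always prescribes $1$.

Fix $\eta\in(0,1)$ and an integer $b$ with $(\log K)^2\le b=o(K)$. Put $N=K-b$. For $w\in\{0,1\}^N$, define a reference law $P_0^w$ as follows. The patient copies the instrument with probability $\delta$ and otherwise makes an independent choice. That choice equals $1$ with probability $\eta$ at each of the first $b$ visits. It equals $w_i$ with probability $1-1/K$ at visit $b+i$. All counterfactual final statuses are independent fair coins.

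Consider the target regime $(1^b,a)$ with $a\in\{0,1\}^N$. On words of length at most $N$, set $q(\emptyset)=1$ and
$$(q(h1),q(h0))=\begin{cases}(1,\gamma)\,q(h),&a_{|h|+1}=w_{|h|+1},\\(\delta,0)\,q(h),&\text{otherwise.}\end{cases}$$

**Lemma 2.** *Let $\phi$ be a nonnegative flow on these words with $\phi(\emptyset)=1$ and $\delta^{|h|}\phi(h)\le Mq(h)$ for all $h$. For $|z|=N$, put $I(z)=\delta^{2N}\phi(z)^2/q(z)$. If $K$ is large enough, depending only on $(\delta,\eta,M)$, there are laws $P^\pm$ with the following properties. They have the observed propensities of $P_0^w$. The target has value $\frac12\pm\frac{1-\eta}2$, and every other static regime has value $\frac12$. Finally,*
$$\mathrm{KL}\big\{(P_0^w)^n\,\|\,(P^\pm)^n\big\}\le4\sum_{i=1}^nE_0\sum_zd_i(1^bz)I(z).\tag{10}$$

*Proof.* Let $\mu$ be the array of the target under $P_0^w$. Define
$$\psi(1^k)=(1-\eta)\delta^k\quad(k\le b),\qquad\psi(1^bh)=(1-\eta)(-1)^{j(h)}\delta^{b+|h|}\phi(h),$$
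and set $\psi=0$ elsewhere. This array satisfies the linear equation in (1).

For $k<b$, we have $\mu(1^k)=(\delta+\gamma\eta)^k$, $\mu(1^k0)=\gamma\eta\mu(1^k)$ and $\psi(1^k0)=0$. So $|\psi|\le\mu$ and (7) hold at these words. After the prefix,
$$\mu(1^bh)\ge(\delta+\gamma\eta)^b(1-1/K)^Kq(h)\ge(\delta+\gamma\eta)^bq(h)/4.$$
Consequently, for large $K$,
$$|\psi(1^bh)|\le4M\{\delta/(\delta+\gamma\eta)\}^b\mu(1^bh)\le\mu(1^bh)/(2K).$$
Thus (8) holds after the prefix with $\epsilon=1/(2K)$.

Apply Lemma 1 to $\pm\psi$, retaining the reference law after a deviation. The lower bound on $\mu$ gives $\psi(1^bz)^2/\mu(1^bz)\le4I(z)$, and (10) follows from (6). ∎

Suppose that the right side of (10) tends to zero. Then $\mathrm{TV}\{(P^+)^n,(P^-)^n\}\to0$, and the evaluation risk is at least $(1-\eta)/2-o(1)$. Selecting the target under $P^-$, or failing to select it under $P^+$, incurs regret $(1-\eta)/2$. The worst-case regret is therefore at least $(1-\eta)/4-o(1)$.

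Since $\eta$ is arbitrary and the constant estimator $1/2$ has risk at most $1/2$, it remains to choose $w$, $a$ and $\phi$ in each case.

*The bound $\Gamma_0$.* Take $w=a$ and $\phi(h)=\gamma^{j(h)}/(1+\gamma)^{|h|}$. Then $M=1$ and
$$I(z)=\{\delta/(1+\gamma)\}^{2N}\gamma^{j(z)}.$$
Under fair coins, $\sum_zd_i(1^bz)I(z)\le\Gamma_0^{-N}$.

For learning under a fixed design, draw $a$ uniformly. At each visit, the instrument is drawn before the next coordinate of $a$ enters the history, so the two disagree with probability $1/2$. The average of $\sum_zd_i(1^bz)\gamma^{j(z)}$ is thus at most $\{(1+\gamma)/2\}^N$. For some $a$, the right side of (10) is at most $4n\Gamma_0^{-N}$.

*The bound $\Gamma_1$.* Take $w=a=1^N$. By (9) and Stirling's formula, for any $\epsilon>0$ there are integers $l\le m$ with
$$\binom ml\gamma^l\delta^{-m}\ge1,\qquad\binom ml^2\gamma^l\delta^{-2m}\ge(\Gamma_1-\epsilon)^m.$$
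Choose $b$ so that $m$ divides $N$. Let $\phi$ be the uniform flow onto the words with exactly $l$ zeros in each consecutive block of length $m$.

If $h$ contains $r$ complete blocks and $\phi(h)>0$, then
$$\frac{\delta^{|h|}\phi(h)}{q(h)}\le\Big\{\binom ml\gamma^l\delta^{-m}\Big\}^{-r}\gamma^{-l}\le\gamma^{-l}.$$
So Lemma 2 applies with $M=\gamma^{-l}$. Every $z$ has $I(z)\le(\Gamma_1-\epsilon)^{-N}$, so (10) is at most $4n(\Gamma_1-\epsilon)^{-N}$ under any adaptive design. This also gives the learning bound for $\delta\le3/4$, where $\Gamma_2=\Gamma_1$.

*The bound $\Gamma_2$ for $\delta>3/4$.* Take $w=1^N$. Where $a_i=1$, send a fraction $\gamma/\delta$ of the flow to the letter $0$. Where $a_i=0$, send all of it to the letter $1$. Then $M=1$, and $I(z)$ is a product of the following factors.

| | $Z_{b+i}=1$ | $Z_{b+i}=0$ |
|---|---|---|
| $a_i=1$ | $(2\delta-1)^2$ | $\gamma$ |
| $a_i=0$ | $0$ | $\delta$ |

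Draw the $a_i$ independently with $P(a_i=1)=1/\{2(2\delta-1)\}<1$. Both columns then have mean $(2\delta-1)/2=1/\Gamma_2$.

The reference law does not depend on $a$, so neither does the distribution of the designs under it. Successive conditioning over visits bounds the average of (10) over $a$ by $4n\Gamma_2^{-N}$. Some $a$ satisfies this bound.

Since $N/K\to1$, all the stated lower bounds follow. ∎

## Appendix D: Proof of Proposition 1

We again use constant covariates and no deaths before the last visit. Given numbers $\theta_k\in[0,1]$, define $\mu(\emptyset)=1$ and, for $k=|h|+1$,
$$\mu(h0)=\gamma\theta_k\mu(h),\qquad\mu(h1)=(\delta+\gamma\theta_k)\mu(h).$$
Then $\mu(h)\ge\gamma^{j(h)}\prod_k\theta_k$.

(a) The upper bound follows from Section C.2. For the lower bound, put $x=\delta/(1+\gamma)$, $\theta_k=1-x^k$ and $c_0=\prod_{k\ge1}(1-x^k)>0$. Set
$$\psi(h)=\epsilon(-\gamma)^{j(h)}x^{|h|},\qquad\epsilon=\frac{c_0x}2\min\{1,(\Gamma_0^K/n)^{1/2}\}.$$
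This array satisfies the linear equation in (1), and $|\psi(h)|\le x^{|h|+1}\mu(h)/2$. So (8) holds. By (6), the divergence is at most $n\epsilon^2\Gamma_0^{-K}/c_0\le1/4$. The two values differ by $\epsilon/2$, and Le Cam's bound applies.

(b) Take $\theta_k\equiv\theta\in(0,1)$ and $\psi(h)=\epsilon(-\sqrt\gamma)^{j(h)}(1-\sqrt\gamma)^{|h|}$. Lemma 1 applies for small $\epsilon$, and
$$\psi(z)^2/\mu(z)\le\xi:=\epsilon^2\theta^{-K}(1-\sqrt\gamma)^{2K}.$$
Conditioning patient by patient, the likelihood ratio has second moment at most $(1+\xi)^n$ under $P_0$. By the Cauchy–Schwarz inequality, an unbiased estimator has variance at least $(\epsilon/2)^2/\{(1+\xi)^n-1\}$ under $P_0$. Let $\epsilon\to0$ and then $\theta\to1$. ∎

## Appendix E: Proof of Theorem 3

For $J\ge0$, define
$$R_{0,J}=1,\qquad R_{k,J}=\frac1\delta\Big(R_{k-1,J}-\frac\gamma{R_{k-1,J-1}}\Big),\tag{11}$$
with the convention $1/R_{k,-1}=0$. Induction gives $R_{k,J}\ge1$. Write $R=R_{K,J}$ and $D=(R-1)/(R+1)$. We show that, for every $\delta$ and $J\le K$,
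$$\frac D2(1-n\gamma^{J+1})\le\mathcal E_n\le\frac D2+(V_{K,J}/n)^{1/2}.\tag{12}$$

*Upper bound.* We construct weights $\omega_{k,J}$ on words of length $k$. They vanish on words with more than $J$ zeros, are bounded in absolute value by $\delta^{-k}$, and satisfy
$$\frac{\nu(\emptyset)}{R_{k,J}}\le\sum_{|z|=k}\omega_{k,J}(z)\nu(z)\le\nu(\emptyset)\qquad\text{for all }\nu\in\mathcal C.\tag{13}$$
Start from $\omega_{0,J}=1$ for $J\ge0$ and $\omega_{k,-1}=0$. Put $x=1/R_{k-1,J}$, $y=1/R_{k-1,J-1}$ and $C=1/(1-\gamma xy)\le1/\delta$. Define
$$\omega_{k,J}(1z)=C\,\omega_{k-1,J}(z),\qquad\omega_{k,J}(0z)=-Cx\,\omega_{k-1,J-1}(z).$$

To check (13), normalize $\nu(\emptyset)=1$ and write $\nu(0)=u\le\gamma$, so that $\nu(1)=\delta+u$. By induction, the sum is at most $C(\delta+u-xyu)\le1$. It is at least $Cx(\delta+u)-Cxu=1/R_{k,J}$.

Under the sparse design of order $J$, use
$$\widehat S=\frac12+\frac R{1+R}\cdot\frac1n\sum_{i=1}^nI\{i\text{ follows }g\}\frac{\omega_{K,J}(\zeta_i)}{d(\zeta_i)}(2Y_i-1).$$
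Apply (13) to the arrays $E\{Ym(\cdot\mid U)\}$ and $E\{(1-Y)m(\cdot\mid U)\}$. After multiplication by $2R/(1+R)$, the two sums equal $S^*(g)$ and $1-S^*(g)$ up to relative error $D$. The bias is therefore at most $D/2$. The variance is at most $V_{K,J}/n$.

*Lower bound.* We construct $\nu,\nu'\in\mathcal C$ of depth $k$, with $\nu(\emptyset)=R_{k,J}$ and $\nu'(\emptyset)=1$, that agree on every word of length $k$ with at most $J$ zeros. The case $k=0$ is trivial. For the induction step, set
$$\nu(1)=R_{k-1,J},\qquad\nu(0)=\gamma/R_{k-1,J-1},\qquad\nu'(1)=1,\qquad\nu'(0)=\gamma.$$
By (11), both arrays satisfy (1) at the root. Below the word $1$, use the pair for $(k-1,J)$. Below the word $0$, use the pair for $(k-1,J-1)$, interchanged and rescaled. When $J=0$, any extension in $\mathcal C$ below $0$ will do.

For $k=K$, put $\mu=(\nu+\nu')/(R+1)$ and $\psi=(\nu-\nu')/(R+1)$. With constant covariates and no early deaths, Lemma 1 gives laws $P_{\pm\psi}$ whose values differ by $D$. We have $\psi(z)=0$ if $j(z)\le J$, and $|\psi(z)|\le\mu(z)\le\gamma^{J+1}$ otherwise. Inequality (5) and Le Cam's bound complete the proof of (12).

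*The limit.* When $\gamma=\tau/K$, we have $V_{K,J}=O(K^J)$ and $n\gamma^{J+1}\to0$. Equation (11) can be written as
$$R_{k,J}-R_{k-1,J}=(\gamma/\delta)(R_{k-1,J}-1/R_{k-1,J-1}).$$
This is Euler's scheme for the system defining $R_0,\dots,R_J$, whose vector field is Lipschitz on $[1,\infty)^{J+1}$. Since $K\gamma/\delta\to\tau$, it follows that $R_{K,J}\to R_J(\tau)$.

For $J\ge1$, the differential equation gives
$$R_J(s)-1=\int_0^se^{s-u}\{1-1/R_{J-1}(u)\}\,du.$$
Starting from $0<e^s-1\le se^s$, induction yields $0<R_J(s)-1\le e^ss^{J+1}/(J+1)!$ for $s>0$.

If $\log n/\log K\to\infty$, the upper bound in (12) applies with every fixed $J$, so $\mathcal E_n\to0$. Otherwise $n\le K^J$ along a subsequence for some $J$, and the lower bound in (12) stays positive along it. ∎

## References

Chandak, Y., Shankar, S., Syrgkanis, V., Brunskill, E. (2024). Adaptive instrument design for indirect experiments. *ICLR*.

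Chen, S., Zhang, B. (2023). Estimating and improving dynamic treatment regimes with a time-varying instrumental variable. *J. R. Stat. Soc. B* 85.

Cui, Y., Michael, H., Tanser, F., Tchetgen Tchetgen, E. (2023). Instrumental variable estimation of the marginal structural Cox model for time-varying treatments. *Biometrika* 110.

Cui, Y., Tchetgen Tchetgen, E. (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *J. Am. Stat. Assoc.* 116.

Han, S. (2024). Optimal dynamic treatment regimes and partial welfare ordering. *J. Am. Stat. Assoc.* 119.

Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y., Chen, C. (2026). Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

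Lyons, R. (1990). Random walks and percolation on trees. *Ann. Probab.* 18.

Ma, C., Zhu, B., Jiao, J., Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory* 68.

Michael, H., Cui, Y., Lorch, S. A., Tchetgen Tchetgen, E. (2024). Instrumental variable estimation of marginal structural mean models for time-varying treatment. *J. Am. Stat. Assoc.* 119.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. B* 65.

Polyanskiy, Y., Suresh, A. T., Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Qiu, H., Carone, M., Sadikova, E., Petukhova, M., Kessler, R. C., Luedtke, A. (2021). Optimal individualized decision rules using instrumental variable methods. *J. Am. Stat. Assoc.* 116.

Tchetgen Tchetgen, E., Michael, H., Cui, Y. (2018). Marginal structural models for time-varying endogenous treatments: a time-varying instrumental variable approach. arXiv:1809.05422.

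Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, L., Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *J. R. Stat. Soc. B* 80.

Wang, Y.-X., Agarwal, A., Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.

Xia, J., Zhan, Z., Zhang, J. (2022). Doubly robust estimation of optimal treatment regimes for survival data using an instrumental variable. arXiv:2210.05538.

Xu, Y., Zhu, J., Shi, C., Luo, S., Song, R. (2023). An instrumental variable approach to confounded off-policy evaluation. *ICML*.
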